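\documentclass[a4paper,10pt,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Real}{\mathbb R}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{^{\rm T}}
\newcommand{\tq}{\tilde q}
\newcommand{\tv}{\tilde v}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{property}{P\hspace{-1.5mm}}

\title{\LARGE \bf A Short Convergence Proof for Celani's Observer\\
for Robot Manipulators with Bounded Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of Celani's convergence theorem for a
Luenberger-style observer for rigid manipulators. Under the usual
bounds on the inverse inertia and on the Coriolis coefficients, and
for motions whose velocities obey known bounds, the theorem says that
a large enough gain makes the observation error decay globally at any
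prescribed exponential rate. The proof consists of one substitution
and one completion of a square. It needs no rescaling of the errors,
no Hurwitz matrix, and no Lyapunov equation.

The argument is compared with the standard high-gain one. It yields a
closed-form gain threshold that, for the same Lipschitz constant, is
lower than the original threshold.

The Pendubot is used to illustrate the difference.
\end{abstract}

\section{INTRODUCTION}

The reconstruction of joint velocities from joint positions is a
classical problem in robotics. Well-known solutions include the
semiglobal observers of \cite{NicosiaTomei90} and
\cite{BerghuisNijmeijer93}; a more recent reduced-order design is
found in \cite{CristofaroDeLuca21}. Global exponential convergence
without a velocity bound is obtained in \cite{AOV10}, with an observer
of dimension $3n+1$ for $n$ degrees of freedom. When velocity bounds
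are known, Celani \cite{Celani05} showed that a copy of the robot with
linear output injection is enough, provided that the velocity estimate
is saturated in the Coriolis term. His proof follows the general
theory of high-gain observers
\cite{GauthierKupka01}, \cite{KhalilPraly14}.

This paper proves Celani's theorem, with the same hypotheses and the
same conclusion, by a direct computation. A multiple of the position
error is subtracted from the velocity error, and a weighted sum of two
squares is differentiated. The multiple is chosen so that the
prescribed decay rate appears in the equations and the nonlinearity is
absorbed by a perfect square. The only result quoted in the proof is
the existence and uniqueness theorem for globally Lipschitz
differential equations.

Section \ref{main_res} contains the theorem and its proof. Section
\ref{comparisons} relates the argument to earlier ones and compares
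the gain thresholds. Section \ref{pendubot} evaluates the thresholds
for the Pendubot.

Throughout, $\norm{\cdot}$ is the Euclidean norm for vectors and the
induced norm for matrices, and $x_i$ is the $i$-th component of a
vector $x$.

\section{MAIN RESULT}\label{main_res}

Consider a rigid robot with joint positions $q\in Q\subseteq\Real^n$,
joint velocities $v\in\Real^n$, and input $u$, described by
\begin{equation}\label{robot}
\begin{aligned}
\dot q &= v\\
\dot v &= -M^{-1}(q)\big(C(q,v)v+Fv+g(q)-Hu\big).
\end{aligned}
\end{equation}
The inertia matrix $M$, the Coriolis matrix $C$, and the gravity
vector $g$ are continuously differentiable. The friction matrix $F$
and the input matrix $H$ are constant. The set $Q$ of feasible
positions may be unbounded. As in \cite{Celani05}, the following
properties are assumed for all $q\in Q$.

\vspace{2mm}
\begin{property}\label{P1}
$M(q)$ is invertible.
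\end{property}
\vspace{1mm}
\begin{property}\label{P2}
$\norm{M^{-1}(q)}\le M_0$.
\end{property}
\vspace{1mm}
\begin{property}\label{P3}
For $i=1,\ldots,n$ and all $x\in\Real^n$, one has
$(C(q,x)x)_i=x\tr N_i(q)x$, where $N_i(q)$ is symmetric and
$\norm{N_i(q)}\le \hat N_i$.
\end{property}
\vspace{2mm}

Only $q$ is measured. The motion to be observed is defined for all
$t\ge0$, stays in $Q$, and satisfies
\begin{equation}\label{bounds}
|v_i(t)|\le V_i\qquad \forall t\ge0,\quad i=1,\ldots,n,
\end{equation}
with known constants $V_i\ge 0$. Write $V=(V_1,\ldots,V_n)$ and
$\hat N=(\hat N_1,\ldots,\hat N_n)$. Define the saturation $\sigma$ by
$(\sigma(x))_i=\max\{-V_i,\min\{x_i,V_i\}\}$, and let
\[
\varphi(q,x)=-M^{-1}(q)\big(C(q,\sigma(x))\sigma(x)+Fx\big).
\]
In this notation Celani's observer, with positive parameters $\alpha$,
$\beta$, and $\theta$, reads
\begin{equation}\label{observer}
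\begin{aligned}
\dot{\hat q} &= \hat v-\theta\alpha(\hat q-q)\\
\dot{\hat v} &= \varphi(q,\hat v)-M^{-1}(q)\big(g(q)-Hu\big)
-\theta^2\beta(\hat q-q).
\end{aligned}
\end{equation}
Its errors are denoted by $\tq=\hat q-q$ and $\tv=\hat v-v$.

\vspace{2mm}
\begin{theorem}[Celani \cite{Celani05}]\label{main_thm}
Assume P\ref{P1}--P\ref{P3}. For all $\alpha,\beta,\gamma>0$ there is
$\theta^*>0$ such that, for each $\theta\ge\theta^*$, there is $k>0$
with the following property. Let $(q,v)$ be a solution of
\eqref{robot} on $[0,\infty)$ that stays in $Q$ and satisfies
\eqref{bounds}. Then the solution of \eqref{observer} with the same
input and any initial state exists on $[0,\infty)$, and
\begin{equation}\label{decay}
\norm{(\tq(t),\tv(t))}\le k\,\norm{(\tq(0),\tv(0))}\,e^{-\gamma t}
\quad\forall t\ge0.
\end{equation}
\end{theorem}
\vspace{2mm}

\begin{proof}
\emph{Error equations.} For $x,x'\in\Real^n$ put $p=\sigma(x)$ and
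$p'=\sigma(x')$. Then $\norm{p+p'}\le2\norm V$ and
$\norm{p-p'}\le\norm{x-x'}$. Since
\[
p\tr N_i\,p-{p'}\tr N_i\,p'=(p+p')\tr N_i\,(p-p'),
\]
P\ref{P2} and P\ref{P3} give
\begin{equation}\label{lip}
\norm{\varphi(q,x)-\varphi(q,x')}\le L\norm{x-x'}\qquad\forall q\in Q,
\end{equation}
with $L=M_0(2\norm V\norm{\hat N}+\norm F)$. By \eqref{bounds},
$\sigma(v)=v$ along the motion. Subtracting \eqref{robot} from
\eqref{observer} therefore gives
\begin{equation}\label{error}
\dot{\tq}=\tv-\theta\alpha\,\tq,\qquad
\dot{\tv}=-\theta^2\beta\,\tq+d,
\end{equation}
where $d=\varphi(q,v+\tv)-\varphi(q,v)$ satisfies
$\norm d\le L\norm{\tv}$. The right-hand side of \eqref{error} is
continuous in $t$ and globally Lipschitz in $(\tq,\tv)$, uniformly in
$t$. Hence each initial state determines a unique solution on
$[0,\infty)$ \cite[Theorem 3.2]{Khalil02}.

\emph{Decay.} Let $\rho=L+\gamma$ and $z=\tv-\rho\tq$. Then
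\eqref{error} becomes
\begin{equation}\label{shifted}
\begin{aligned}
\dot{\tq}+\gamma\tq&=z-a\tq\\
\dot z+\gamma z&=-b\tq+d-L\tv,
\end{aligned}
\end{equation}
where
\[
a=\theta\alpha-\rho-\gamma,\qquad
b=\theta^2\beta-(\theta\alpha-\gamma)\rho.
\]
Both $a$ and $b$ tend to $+\infty$ with $\theta$. So there is
$\theta^*>0$ such that, for all $\theta\ge\theta^*$,
\begin{equation}\label{gain}
b>0\quad\text{and}\quad 2ab\ge L\rho^2 .
\end{equation}
Let $W=b\norm{\tq}^2+\norm z^2$. From \eqref{shifted} and
$2z\tr d\le 2L\norm z\norm{\tv}\le L\norm z^2+L\norm{\tv}^2$,
\begin{align*}
\dot W+2\gamma W&=-2ab\norm{\tq}^2+2z\tr d-2Lz\tr\tv\\
&\le-2ab\norm{\tq}^2+L\norm{\tv-z}^2\\
&=(L\rho^2-2ab)\norm{\tq}^2\ \le\ 0 .
\end{align*}
Thus $W(t)\le W(0)e^{-2\gamma t}$. Since $W$ is a positive definite
quadratic form in $(\tq,\tv)$ with constant coefficients,
\eqref{decay} follows.
\end{proof}

\vspace{2mm}
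\begin{remark}\label{explicit}
The constants can be written down, and $L$ may be any constant for
which \eqref{lip} holds. A valid choice of $\theta^*$ is
\begin{equation}\label{theta0}
\theta_0=(L+\gamma)\max\left\{\frac2\alpha,\
\frac1\alpha+\frac\alpha\beta\right\}.
\end{equation}
Indeed, for $\theta\ge\theta_0$ one has $a\ge\rho-\gamma=L$ and
\[
b>\theta(\theta\beta-\alpha\rho)\ge
\frac{\rho\alpha}{\beta}\cdot\frac{\rho\beta}{\alpha}=\rho^2,
\]
so \eqref{gain} holds. On each pair $(\tq_i,\tv_i)$, the matrix of $W$
has trace $1+\rho^2+b$ and determinant $b$. Its eigenvalues therefore
satisfy
\[
\sqrt{\lambda_{\max}/\lambda_{\min}}=\lambda_{\max}/\sqrt b
\le(1+\rho^2+b)/\sqrt b,
\]
and the last expression can be taken as $k$.
\end{remark}

\section{Comparisons and Relations with Existing Results}
\label{comparisons}

The proof in \cite{Celani05} obtains a Lipschitz bound from the
Jacobian of the Coriolis term and a lemma of \cite{ShimSonSeo01},
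which is also the source of the saturation idea. It then divides the
errors by $\theta$ and $\theta^2$, so that their linear dynamics
become $\theta G$ with
\[
G=\begin{pmatrix}-\alpha I&I\\-\beta I&0\end{pmatrix}.
\]
Since $G$ is Hurwitz, Lyapunov's theorem supplies a positive definite
solution $S$ of $G\tr S+SG=-I$. The perturbation is dominated by means
of $\norm S$, and the decay rate is extracted from a standard
stability estimate. A second route indicated in \cite{Celani05}
adapts the high-gain theorem of \cite{Targui02}. Rescaling followed by
a Lyapunov equation remains the usual method; see
\cite{KhalilPraly14} and \cite{AstolfiMarconi15}. The Lyapunov
equation can be traded for variation of constants and Gronwall's
lemma, but the rescaling and a decay estimate for $e^{Gt}$ are then
still needed.

In Section \ref{main_res} the Lipschitz bound is a difference of two
squares. The rescaling, the stability theory of $G$, and the
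computation of the rate are all replaced by \eqref{shifted} and the
three-line estimate of $\dot W+2\gamma W$. No distinction is needed
between real, repeated, and complex eigenvalues of $G$. On the other
hand, the computation is tailored to second-order dynamics, whereas
the standard method covers systems of any order.

The ingredients are classical. Combining a velocity with a multiple of
a position is familiar from robot control \cite{SlotineLi87},
\cite{BerghuisNijmeijer93}, from reduced-order observers (for example
\cite{CristofaroDeLuca21}), and from energy estimates for damped wave
equations \cite[Ch.~IV]{Temam97}. Explicit quadratic Lyapunov
functions also give gain conditions for PD and PID control of
second-order systems \cite{ZhaoGuo20}. What is contributed here is the
choice of the shift $L+\gamma$ and of the weight $b$, which reduces
the analysis of \eqref{error} to a single square.

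This choice has a simple explanation. The bound
$\norm d\le L\norm{\tv}$ allows $d=L\tv$, which acts as negative
friction. In that case \eqref{shifted} says that $x=e^{\gamma t}\tq$
solves
\[
\ddot x+a\dot x+bx=0 .
\]
The substitution is built on this oscillator, and the completed square
shows that any other admissible $d$ adds at most
$L\rho^2\norm{\tq}^2$ to $\dot W$. It also follows that an argument
using only $\norm d\le L\norm{\tv}$ cannot give the rate $\gamma$
unless $a\ge0$ and $b\ge0$.

The shorter proof does not require larger gains. The threshold found
in \cite{Celani05} is $2\norm S(L+\gamma)$, with $L=M_0(B+\norm F)$,
where $B$ bounds the Jacobian of $x\mapsto C(q,x)x$ for $q\in Q$ and
$|x_i|\le V_i$. By the mean value inequality on this box, that $L$
satisfies \eqref{lip} too, so it may be used in \eqref{theta0}.
Solving the Lyapunov equation gives
\[
2S=\begin{pmatrix}
\frac{1+\beta}{\alpha}\,I&-I\\[1mm]
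-I&\left(\frac1{\alpha\beta}+\frac1\alpha+\frac\alpha\beta\right)I
\end{pmatrix}.
\]
Because the off-diagonal blocks are nonzero, $2\norm S$ strictly
exceeds both diagonal coefficients. The second coefficient exceeds
$1/\alpha+\alpha/\beta$. Moreover, the first is at least $2/\alpha$
when $\beta\ge1$, and the second is at least $2/\alpha$ when
$\beta\le1$. Consequently
\[
\theta_0<2\norm S(L+\gamma)\qquad\forall\,\alpha,\beta,\gamma>0 .
\]

\section{Gain Thresholds for the Pendubot}\label{pendubot}

The example in \cite{Celani05} is the Pendubot, a two-link arm with
one actuator, with $V_1=V_2=10$ rad/s and $\alpha=\beta=1$. The value
$L=54.01$ reported there is taken as given in this section.

For these parameters $2\norm S=(5+\sqrt5)/2\approx3.62$, while the
maximum in \eqref{theta0} equals $2$. The guaranteed threshold for
exponential convergence thus drops from about $195$ to about $108$.

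At the gain $\theta=200$ used in \cite{Celani05}, the rate certified
there is $\gamma=1.27$. Formula \eqref{theta0} certifies
$\gamma=45.99$. Checking \eqref{gain} directly certifies $\gamma=64$,
since then $\rho=118.01$, $a=17.99$, $b=23950.64$, and
\[
2ab>8.6\cdot10^5>7.6\cdot10^5>L\rho^2 .
\]
The observer is the same in all three cases; only the guarantee
changes.

\section{Conclusions}

Under P\ref{P1}--P\ref{P3} and known velocity bounds, the global
exponential convergence of Celani's observer at any prescribed rate
has been derived by differentiating one explicit sum of two squares.
The same computation gives the gain condition \eqref{gain} and the
closed-form threshold \eqref{theta0}, which is lower than the original
threshold for the same Lipschitz constant.

\end{document}
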